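# Approximate Nash Equilibria from One Bit per Round in Repeated Auctions, and the Social Cost of No Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider repeated procurement auctions with $n$ bidders and arbitrary, possibly nonconvex, costs and constraints. The market is fixed and unknown to the bidders, the auctioneer has a fallback supply, bids may include a fixed fee, and payments lie between pay-as-bid and VCG. We give a bidding rule that observes only whether the bidder's own bid was rejected. If all bidders follow it, then with high probability they reach an approximate Nash equilibrium in $\tilde O(1/\varepsilon)$ rounds, with only polylogarithmic dependence on $n$. Up to an arbitrarily small additive error, each bidder earns a $1-\varepsilon$ fraction of her best-response utility and the market realizes a $1-\varepsilon$ fraction of the optimal surplus. A pure approximate equilibrium with an exactly efficient allocation takes $\tilde O(n)$ rounds. For pay-as-bid auctions, the resulting bound $\min\{n,1/\varepsilon\}$ is optimal up to logarithmic factors. We then determine the social cost of also requiring worst-case regret $R$ over $T$ rounds. In some pay-as-bid markets, bidders who randomize independently and see only their own outcomes must then spend $\tilde\Omega(\min\{T,nT/R\})$ rounds at inefficient allocations, for $1\le R<T/80$. With $K$ benchmark bids, none below cost, this is tight once $R$ exceeds $\sqrt{(n+K)T}$ by logarithmic factors. Under full information, the dependence on $n$ is again polylogarithmic.

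## 1. Introduction

Electricity, control reserves and many other commodities are bought in auctions that are cleared by an optimization problem. This problem may involve several goods, indivisible offers and security requirements that the suppliers do not know. The same suppliers meet again and again, so they can adjust their bids to what they observe.

Karaca, Sessa, Leidi and Kamgarpour (2019) modeled this process as no-regret learning from partially observed data. They set Nash equilibrium aside because it is hard to compute in general and requires knowledge of the game, and they aimed at coarse-correlated equilibria instead. Their main observation is that a rejected bid is informative. Their experiments also show social costs that vary with the feedback, and they leave the relation between regret and social cost unresolved. Two questions follow. Can bidders with so little information find an efficient Nash equilibrium, and how fast? What does a no-regret guarantee do to the social cost?

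We answer both for fixed markets with a fallback supply, under any payment rule between pay-as-bid and Vickrey–Clarke–Groves (VCG). First, we give an algorithm that uses one bit per round. When all $n$ bidders run it, they reach a nearly efficient Nash equilibrium with relative error $\varepsilon$ in $\tilde O(\min\{n,1/\varepsilon\})$ rounds. Over $T$ rounds, each of them plays a near best response to the realized bids in all but $\tilde O(\min\{n,\sqrt T\})$ rounds. For pay-as-bid auctions and small additive errors, even a central coordinator cannot improve these bounds by more than logarithmic factors. Second, we show that no-regret learning from one's own outcomes is incompatible with this speed. In one pay-as-bid market, independently randomizing bidders with worst-case regret $o(T)$ lose almost the whole surplus whenever $T=o(n)$. For longer horizons and regret $R$, the optimal number of inefficient rounds is $\tilde\Theta(nT/R)$, over the range of $R$ given in Section 4.2.

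The closest earlier work concerns package auctions. Bids that equal cost plus a fixed markup are due to Bernheim and Whinston (1986), who showed that they support efficient equilibria. Day and Milgrom (2008) extended this to core-selecting payments. In the proxy auction of Ausubel and Milgrom (2002), losers reduce their markups in small steps until the outcome is in the core. Hoy, Jain and Wilkens (2013) derive convergence to equilibrium from axioms on how winners and losers adjust such bids. Niazadeh et al. (2022) compute a bidder-optimal core point centrally, with a number of market clearings nearly linear in $n$. We know of no earlier bound that is sublinear in $n$ for arbitrary constraints. In general games, uncoupled dynamics need exponentially many rounds in $n$, even for constant accuracy (Babichenko and Rubinstein, 2017). A separate line of work bounds the regret of one bidder in multi-unit auctions (Brânzei et al., 2023; Galgana and Golrezaei, 2023; Potfer et al., 2025, 2026), and Abate et al. (2024) study the social cost of no-regret bidders numerically. We credit the techniques we borrow where they are used.

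Section 2 sets up the model. Section 3 presents the algorithm and its guarantees. Section 4 analyzes two markets that give the lower bounds, and Section 5 concludes. The longer proofs are in the appendices.

## 2. Preliminaries

### 2.1 Auction Model and Payment Rules

There are $n\ge2$ bidders and $q$ types of goods. Bidder $\ell$ has a compact set $\mathbb X_\ell\subset\mathbb R^q_+$ containing $0$. Her private cost $c_\ell:\mathbb X_\ell\to\mathbb R_+$ is lower semicontinuous, with $c_\ell(0)=0$. A *bid* is any lower semicontinuous $b_\ell:\mathbb X_\ell\to[0,\infty]$ with $b_\ell(0)=0$. Given a profile $\mathcal B$ of bids, the auctioneer selects a minimizer $x^*(\mathcal B)$ of

$$J(\mathcal B)=\min_{x\in\prod_\ell\mathbb X_\ell}\ \sum_\ell b_\ell(x_\ell)+d(x).\tag{1}$$

The function $d$ takes values in $[0,\infty]$, is lower semicontinuous, and is otherwise arbitrary. It is the same in every round and is unknown to the bidders. We assume that the auctioneer can do without the bidders at a finite cost, and we choose the unit of money so that $d(0)\le1$. For example, with constraints $\mathbb S$ as in Karaca et al. (2019) and a fallback supplier of cost $c_0$,

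$$d(x)=\min\Big\{c_0(x_0): x_0+\sum_\ell x_\ell\in\mathbb S\Big\}.$$

Ties are broken by a fixed measurable rule. Bidder $\ell$ is *rejected* if $x^*_\ell=0$ and *accepted* otherwise.

Let $J(\mathcal B_{-\ell})$ be the value of (1) under the constraint $x_\ell=0$. A measurable payment rule is *admissible* if

$$b_\ell(x_\ell^*)\ \le\ p_\ell(\mathcal B)\ \le\ b_\ell(x^*_\ell)+J(\mathcal B_{-\ell})-J(\mathcal B).\tag{2}$$

The left side is pay-as-bid, the right side is VCG, and every core-selecting rule lies between them. Rejected bidders are paid nothing. Utilities are $u_\ell(\mathcal B)=p_\ell(\mathcal B)-c_\ell(x^*_\ell)$.

Let $J^*$ be the value of (1) under truthful bids. The *excess social cost* of an allocation is

$$\Delta(x)=\sum_\ell c_\ell(x_\ell)+d(x)-J^*\ge0,$$

and $x$ is *efficient* if $\Delta(x)=0$. The optimal *surplus* is $V=\Delta(0)\le1$. Comparing $x^*$ with $0$ in (1) gives

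$$\Delta(x^*)+\sum_\ell\big(b_\ell(x^*_\ell)-c_\ell(x^*_\ell)\big)\le V.\tag{3}$$

In particular, $\Delta(x^*)\le V$ when no bid is below cost.

### 2.2 Regret and Approximate Nash Equilibrium

When many bidders share a surplus of at most one, a purely additive equilibrium error says little. We therefore use a relative error $\varepsilon$, together with an additive error $\zeta$ that will enter our upper bounds only through its logarithm.

**Definition 1 (Equilibrium).** A profile of independent mixed strategies is an *$(\varepsilon,\zeta)$-equilibrium* if, for every bidder $\ell$ and every bid $b$,

$$\mathbb E\,u_\ell(\mathcal B)\ge(1-\varepsilon)\,\mathbb E\,u_\ell(b,\mathcal B_{-\ell})-\zeta .$$

Bidder $\ell$ makes a *$\zeta$-mistake* at a realized profile $\mathcal B$ if $u_\ell(\mathcal B)<\sup_bu_\ell(b,\mathcal B_{-\ell})-\zeta$.

For regret, each bidder has a benchmark set $\mathcal K_\ell$ of $K$ bids, none below her cost. In both our upper and lower bounds, she may also submit bids outside this set.

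**Definition 2 (Worst-case regret).** An algorithm has *worst-case regret* at most $R$ if, in every market and against all rivals who may adapt to past play,

$$\max_{b\in\mathcal K_\ell}\ \mathbb E\sum_{t=1}^T\big[u_\ell(b,\mathcal B_{-\ell}(t))-u_\ell(\mathcal B(t))\big]\le R .$$

Under *own-outcome feedback*, a bidder sees her allocation and payment. This includes whatever she can infer from them, such as the sets of losing bids that Karaca et al. (2019) construct for general auctions. Under *full information*, she also sees the utility of every bid in $\mathcal K_\ell$. *Self-play* means that all bidders run the same algorithm with independent randomness.

We use three standard results. For utilities in $[0,1]$, Exp3 has worst-case regret at most $\sqrt{2KT\ln K}$ (Bubeck and Cesa-Bianchi, 2012, Thm. 3.1). With full information, Hedge has at most $\sqrt{(T/2)\ln K}$ (Cesa-Bianchi and Lugosi, 2006, Thm. 2.2). A binomial variable $X$ satisfies

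$$\Pr(X\ge s)\le2^{-s}\quad\text{for } s\ge6\,\mathbb EX\tag{4}$$

(Mitzenmacher and Upfal, 2005, Thm. 4.4). We write $z_+=\max\{z,0\}$. A tilde hides powers of the logarithms of $n,T,K$ and of the inverse accuracy parameters.

## 3. Learning Equilibria from Rejections

A single rejection shows that a bidder cannot earn more than the markup she asked for. If she is rejected only rarely, she earns almost that markup. We therefore look for a very small region of bids in which every bidder is rejected sometimes, but seldom.

### 3.1 Markup Bids and a Convex Potential

The bid with *markup* $\pi\ge0$ is $c_\ell(x)+\pi\mathbf 1\{x\ne0\}$. Define

$$\theta_\ell=J(\mathcal B_{-\ell})-J(c_\ell,\mathcal B_{-\ell})\in[0,1].$$

The first fact is standard for such bids (Bernheim and Whinston, 1986; Day and Milgrom, 2008).

**Fact 1.** *Under an admissible payment rule:*

*(a) No bid earns bidder $\ell$ more than $\theta_\ell$.*

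*(b) If markup $\pi$ is accepted, it earns at least $\pi$. If it is rejected, then $\theta_\ell\le\pi$.*

*(c) If the rivals use markup bids, $\theta_\ell$ is 1-Lipschitz in each of their markups.*

**Proof.** The upper bound in (2) gives

$$u_\ell\le J(\mathcal B_{-\ell})-\Big[c_\ell(x_\ell^*)+\sum_{j\neq\ell}b_j(x^*_j)+d(x^*)\Big]\le\theta_\ell .$$

The lower bound in (2) gives the first claim of (b). After a rejection, $J(\mathcal B_{-\ell})=J(\mathcal B)\le J(c_\ell,\mathcal B_{-\ell})+\pi$. Finally, raising a rival's markup by $\lambda$ raises each of the two terms of $\theta_\ell$ by an amount in $[0,\lambda]$. ∎

For $z\in\mathbb R^n$, let $x^*(z)$ be the allocation under the markups $(z_\ell)_+$. Define

$$g_\ell(z)=\mathbf 1\{z_\ell>0,\ x^*_\ell(z)=0\},\qquad G(z)=\max_x\Big[\sum_{\ell:\,x_\ell=0}(z_\ell)_+-\Delta(x)\Big].$$

Bidder $\ell$ can compute $g_\ell(z)$ from her one bit.

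**Fact 2.** *The function $G$ is convex, and $g(z)$ is a subgradient of $G$ at $z$. Moreover,*

$$\Delta(x^*(z))=\langle g(z),z\rangle-G(z),\qquad \max\Big\{0,\sum_\ell(z_\ell)_+-1\Big\}\le G(z)\le\sum_\ell(z_\ell)_+ .$$

**Proof.** The bracket in the definition of $G$ equals $\sum_\ell(z_\ell)_++J^*$ minus the objective of (1). Hence $x^*(z)$ maximizes it, which gives the identity. For every $z'$, substituting $x^*(z)$ gives

$$G(z')\ge\langle g(z),z'\rangle-\Delta(x^*(z))=G(z)+\langle g(z),z'-z\rangle .$$

The lower bounds follow by substituting an efficient $x$ and $x=0$. The upper bound follows from $\Delta\ge0$. ∎

### 3.2 Anchored Multiplicative Weights

We need a point at which every coordinate of a slightly smoothed gradient of $G$ is close to a target rate $\delta$. The smoothing radius must be tiny, because $\theta_\ell$ reacts to the sum of the rivals' changes. The usual bounds for subgradient descent are polynomial in $n$ and in the inverse of this radius.

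Algorithm 1 avoids both dependences. In each stage, a bidder searches around an anchor using two multiplicative weights. She lowers her target rejection rate slightly for each anchor below her current point, and raises it for each anchor above. For $\varepsilon,\zeta,\beta\in(0,1)$, set

$$\delta=\frac\varepsilon2,\quad \sigma=\frac\zeta n,\quad L=\Big\lceil\log_2\frac{2304\,n}{\varepsilon^2\zeta\beta}\Big\rceil,\quad M=\Big\lceil\frac{10^4L^3}{\delta}\Big\rceil,$$

$$\kappa=\frac{\delta}{4L},\quad\eta=\frac1{96L},\quad w_0=\frac{\eta M2^{-L}}{2n}.$$

We have not optimized the constants.

> **Algorithm 1** (for one bidder). Set $y^1=0$. For $k=1,\dots,L$:
>
> 1. Set $w^+=w^-=w_0$.
> 2. In each of the next $M$ rounds:
>    - Set $z=y^k+w^+-w^-$, draw $\xi$ uniformly from $[0,\sigma]$, and bid with markup $(z+\xi)_+$.
>    - Set $g=1$ if the markup is positive and the bid is rejected, and $g=0$ otherwise.
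>    - Set $h=g-\delta+\kappa\sum_{j\le k}\operatorname{sgn}(z-y^j)$.
>    - Update $w^+\leftarrow w^+(1-\eta h)$ and $w^-\leftarrow w^-(1+\eta h)$.
> 3. Let $y^{k+1}$ be the average of the $M$ values of $z$.
>
> Output $\hat y=y^{L+1}$.

**Theorem 1.** *Consider any market of Section 2.1 with an admissible payment rule. In self-play, Algorithm 1 stops after*

$$T_0=LM=O\Big(\frac1\varepsilon\log^4\frac{n}{\varepsilon\zeta\beta}\Big)$$

*rounds, and the following hold with probability at least $1-\beta$.*

*(i) The markups $(\hat y_\ell+\xi_\ell)_+$, with independent $\xi_\ell$ uniform on $[0,\sigma]$, form an $(\varepsilon,\zeta)$-equilibrium. Under this profile, $\mathbb E\,\Delta(x^*)\le\varepsilon V+\zeta$, and each bidder makes a $\zeta$-mistake with probability at most $\varepsilon$.*

*(ii) If $\varepsilon\le1/n$, the markups $(\hat y_\ell)_+$ form a pure $(0,\zeta)$-equilibrium whose allocation is efficient.*

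The proof is in Appendix A. The guarantee holds for every bidder and against all bid functions. It does not depend on the number of goods or on the constraints. Part (ii) also holds without a fallback, provided that removing any one bidder raises $J^*$ by at most one.

Adding a penalty around each successive approximate minimizer is the recursive regularization idea of Allen-Zhu (2018), which Davis and Drusvyatskiy (2018) used for nonsmooth functions. We use $\ell_1$ penalties in place of their quadratic ones, and this controls every coordinate of the gradient. The paired weights follow Kivinen and Warmuth (1997). Their analysis uses the product update of Cesa-Bianchi, Mansour and Stoltz (2007) and the wealth argument of Orabona and Pál (2016).

**Corollary 1.** *In the setting of Theorem 1, let $T\ge2$, $\zeta\le1/T$, $\beta=1/T$ and $\varepsilon=\max\{1/n,T^{-1/2}\}$. After Algorithm 1, let the bidders play profile (ii) if $\varepsilon=1/n$, and profile (i) otherwise. Then the largest number of $\zeta$-mistakes made by any bidder, and the total excess social cost, both have expectation*

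$$O\big(\min\{n,\sqrt T\}\log^4(nT/\zeta)\big).$$

Utilities lie in $[0,1]$, so the same bound holds for regret in self-play, even against a benchmark that picks the best bid separately in each round.

### 3.3 Adding a No-Regret Guarantee

Algorithm 1 has no regret guarantee against arbitrary rivals. A familiar remedy is to monitor play and switch to a no-regret algorithm when necessary (see, e.g., Daskalakis, Deckelbaum and Kim, 2011). With full information, monitoring is free. With own-outcome feedback, a bidder must test whether she could charge more, and her tests can cause others to be rejected.

**Theorem 2.** *For markets of Section 2.1 with admissible payment rules, there are algorithms with the following guarantees.*

*(i) With full information, the worst-case regret is $O(\sqrt T\log^4(nT)+\sqrt{T\log K})$. In self-play, the expected total excess social cost is $O(\sqrt T\log^4(nT))$.*

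*(ii) With own-outcome feedback, and for any $\rho$ with $\sqrt{nT}\le\rho\le T$, the worst-case regret is $O(n\log^4T+\rho\log T+\sqrt{KT\log K})$. In self-play, the bids form a pure $(0,1/T)$-equilibrium with an efficient allocation in all but $O(n\log^4T+nT/\rho)$ rounds in expectation.*

The proof is in Appendix B. Section 4.2 shows that the term $nT/\rho$ is necessary.

## 4. Case Studies

Both markets in this section use pay-as-bid payments. Each active bidder supplies one indivisible unit at zero cost, so a bid is a number in $[0,\infty]$.

### 4.1 Market with One Cheap Reserve

There are $m\le n$ active bidders, and the others have $\mathbb X_\ell=\{0\}$. Let $A=1/m$. Any active bidder can be replaced at price $A$. In addition, a single reserve unit can replace one bidder $j$ at an unknown price $a_j\le A$. Writing $Z$ for the set of rejected active bidders, we have $d=0$ if $Z=\emptyset$, and otherwise

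$$d=A(|Z|-1)+\min_{j\in Z}a_j .$$

A *coordinator* is a randomized procedure that chooses all bids and sees all allocations, but does not know the prices $a_j$. Bidders with own-outcome feedback are a special case.

**Theorem 3.** *For this family of markets:*

*(i) Let $\varepsilon\le1/200$, $\zeta\le\varepsilon^2$ and $m=\min\{n,\lfloor1/(200\varepsilon)\rfloor\}$. A coordinator that outputs an $(\varepsilon,\zeta)$-equilibrium with probability at least $2/3$ in every market needs at least $m/3$ rounds.*

*(ii) If the output must be pure, it needs at least $n/3$ rounds, already for $\varepsilon=1/50$ and $\zeta=1/(50n)$.*

*(iii) Let $\zeta\le1/(80T^2)$ and $m=\min\{n,\lfloor\sqrt T\rfloor\}$. For every coordinator there is a market in which the largest number of $\zeta$-mistakes made by any bidder over $T$ rounds has expectation at least $(m-1)/2$.*

The proof is in Appendix C. Thus the round bounds of Theorem 1 and the mistake bound of Corollary 1 are optimal up to logarithmic factors. Mixing also matters. At the accuracy in (ii), a pure equilibrium takes $\Omega(n)$ rounds, whereas a mixed one takes $O(\log^4n)$.

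### 4.2 Market with Complementary Suppliers

In the market $\mathcal M_v$, with $v\in(0,1]$, the auctioneer either buys from all $n$ bidders or uses a fallback of cost $v$. That is, $d(1,\dots,1)=0$, $d(0)=v$, and $d=\infty$ elsewhere. All bids are accepted if $\sum_\ell b_\ell\le v$. Otherwise all are rejected and the whole surplus $V=v$ is lost.

**Theorem 4.** *Suppose that the bidders have own-outcome feedback and independent randomness. Suppose also that each of their algorithms has worst-case regret at most $R\ge1$, for a benchmark set containing the bid $1$. Let $D$ be the expected number of inefficient rounds among $T$ rounds in $\mathcal M_v$. Then:*

*(i) $D\ge T-R-3T^2/n$.*

*(ii) If $R<T/80$ and $v\le nR/T$, then*

$$D\ln\frac{eT}{D}\ \ge\ \min\Big\{\frac T8,\ \frac{nT}{1280R}\Big\}.$$

The proof is in Appendix D. It builds on the principle that few agents can influence a common signal (Mailath and Postlewaite, 1990; Al-Najjar and Smorodinsky, 2000), in the mutual-information form used by Sugaya and Wolitzky (2022). A bidder with little influence cannot tell whether she could have charged much more, so her regret guarantee would fail against suitable rivals.

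Take $v=1$, a fixed $K$, and $T=\lfloor\sqrt n\rfloor$. By (i), all algorithms with own-outcome feedback and regret $o(T)$ lose a $1-o(1)$ fraction of the surplus. By Theorem 2(i), no-regret bidders with full information can keep a $1-o(1)$ fraction. By Corollary 1, so can bidders with one bit who forgo the worst-case guarantee. This is a worst-case counterpart of the ordering of social costs observed by Karaca et al. (2019), although it compares the best algorithms for each kind of feedback.

For longer horizons, combine (ii) with Theorem 2(ii). Suppose that $R<T/80$ exceeds $\sqrt{(n+K)T}$ by a sufficiently large polylogarithmic factor. Then the smallest expected number of inefficient rounds that can be guaranteed in all pay-as-bid markets, for all benchmark sets, is $\tilde\Theta(nT/R)$.

## 5. Conclusion

In a fixed market with admissible payments, rejections alone lead the bidders to a nearly efficient approximate Nash equilibrium, in a number of rounds that grows only polylogarithmically with their number. In pay-as-bid auctions, a worst-case regret guarantee under own-outcome feedback makes this dependence linear.

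The results have limits. Markup bids are nonconvex, so marginal pricing with convex bids is not covered. For $\varepsilon>1/n$, efficiency is measured against the surplus over the fallback, and payments need not lie in the core. We also do not claim that following Algorithm 1 is an equilibrium of the repeated game. Markets whose constraints change between rounds remain open.

## References

- Abate, A.G., Majdi, D., Kazempour, J., Kamgarpour, M. (2024). Learning to bid in forward electricity markets using a no-regret algorithm. arXiv:2404.03314.
- Allen-Zhu, Z. (2018). How to make the gradients small stochastically. *NeurIPS*.
- Al-Najjar, N., Smorodinsky, R. (2000). Pivotal players and the characterization of influence. *J. Economic Theory* 92.
- Ausubel, L., Milgrom, P. (2002). Ascending auctions with package bidding. *Frontiers of Theoretical Economics* 1.
- Babichenko, Y., Rubinstein, A. (2017). Communication complexity of approximate Nash equilibria. *STOC*.
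- Bernheim, B.D., Whinston, M. (1986). Menu auctions, resource allocation, and economic influence. *Quarterly J. Economics* 101.
- Brânzei, S., Derakhshan, M., Golrezaei, N., Han, Y. (2023). Learning and collusion in multi-unit auctions. arXiv:2305.17402.
- Bubeck, S., Cesa-Bianchi, N. (2012). Regret analysis of stochastic and nonstochastic multi-armed bandit problems. *Foundations and Trends in Machine Learning* 5.
- Cesa-Bianchi, N., Lugosi, G. (2006). *Prediction, Learning, and Games*. Cambridge University Press.
- Cesa-Bianchi, N., Mansour, Y., Stoltz, G. (2007). Improved second-order bounds for prediction with expert advice. *Machine Learning* 66.
- Daskalakis, C., Deckelbaum, A., Kim, A. (2011). Near-optimal no-regret algorithms for zero-sum games. *SODA*.
- Davis, D., Drusvyatskiy, D. (2018). Complexity of finding near-stationary points of convex functions stochastically. Preprint.
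- Day, R., Milgrom, P. (2008). Core-selecting package auctions. *Int. J. Game Theory* 36.
- Galgana, R., Golrezaei, N. (2023). Learning in repeated multi-unit pay-as-bid auctions. arXiv:2307.15193.
- Hoy, D., Jain, K., Wilkens, C. (2013). A dynamic axiomatic approach to first-price auctions. *ACM EC*.
- Karaca, O., Sessa, P.G., Leidi, A., Kamgarpour, M. (2019). No-regret learning from partially observed data in repeated auctions. arXiv:1912.09905.
- Kivinen, J., Warmuth, M. (1997). Exponentiated gradient versus gradient descent for linear predictors. *Information and Computation* 132.
- Mailath, G., Postlewaite, A. (1990). Asymmetric information bargaining problems with many agents. *Review of Economic Studies* 57.
- Mitzenmacher, M., Upfal, E. (2005). *Probability and Computing*. Cambridge University Press.
- Niazadeh, R., Hartline, J., Immorlica, N., Khani, M.R., Lucier, B. (2022). Fast core pricing for rich advertising auctions. *Operations Research* 70.
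- Orabona, F., Pál, D. (2016). Coin betting and parameter-free online learning. *NeurIPS*.
- Potfer, M., Baudry, D., Richard, H., Perchet, V., Wan, C. (2025). Improved learning rates in multi-unit uniform price auctions. arXiv:2501.10181.
- Potfer, M., Wan, C., Gruet, P. (2026). Learning to bid in FCR markets: a best-of-both-worlds approach. arXiv:2605.31070.
- Sugaya, T., Wolitzky, A. (2022). Repeated games with many players. Working paper.

## Appendix A. Proofs of Theorem 1 and Corollary 1

Collect the bidders' variables into vectors in $\mathbb R^n$. For $\xi$ uniform on $[0,\sigma]^n$, let $\bar G(z)=\mathbb E\,G(z+\xi)$ and $r(z)=\mathbb E\,g(z+\xi)$. By Fact 2, $\bar G$ is convex and $r(z)$ is a subgradient at $z$. Shifting one coordinate of $\xi$ by $\lambda$ changes its law by at most $|\lambda|/\sigma$ in total variation. Hence

$$|r_\ell(z+\lambda\mathbf e_\ell)-r_\ell(z)|\le|\lambda|/\sigma.\tag{5}$$

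**Lemma 1.** *With probability at least $1-\beta$, we have $\delta/2\le r_\ell(\hat y)\le3\delta/2$ for all $\ell$.*

**Proof.** *Step 1: penalized objectives.* Define

$$F_0(z)=\bar G(z)-\delta\sum_\ell z_\ell,\qquad F_k(z)=F_{k-1}(z)+\kappa\|z-y^k\|_1,$$

and let $\gamma_k=F_{k-1}(y^k)-\min F_{k-1}$. Fact 2 and $\delta\le1/2$ give

$$F_0(z)\ge\delta\|z\|_1-1,\tag{6}$$

so all the minima exist. Since $F_0(0)\le n\sigma\le1$, we have $\gamma_1\le2$. For every $z$,

$$F_k(y^k)-F_k(z)\le\gamma_k-\kappa\|z-y^k\|_1.\tag{7}$$

In particular, a minimizer $z^*$ of $F_k$ satisfies $\|z^*-y^k\|_1\le\gamma_k/\kappa$.

*Step 2: one stage.* Condition on the history before stage $k$, and number its rounds $t=1,\dots,M$. Given the past, the mean of $h_t$ is a subgradient of $F_k$ at $z_t$. Since $|h_{t,\ell}|\le1$, all weights remain positive. Their sum $W_t=\sum_\ell(w^+_{t,\ell}+w^-_{t,\ell})$ satisfies $W_1=2nw_0$ and

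$$W_{t+1}-W_t=\eta\langle h_t,y^k-z_t\rangle.\tag{8}$$

By convexity and (7), the conditional mean of this increment is at most $\eta(F_k(y^k)-F_k(z_t))\le\eta\gamma_k$. Therefore

$$\mathbb E\,W_{M+1}/w_0\le2n+\eta M\gamma_k/w_0=2n(1+2^L\gamma_k).\tag{9}$$

Let $S=\sum_th_t$. Each coordinate of $h_t$ has the form $h=g-\delta'$, with $g\in\{0,1\}$ and $\delta'\in[3\delta/4,5\delta/4]$. Thus $h^2\le g+\delta'\le h+3\delta$. Apply the inequality $\ln(1+x)\ge x-x^2$, valid for $|x|\le1/2$, to $w^-_\ell$ if $S_\ell\ge0$ and to $w^+_\ell$ otherwise. This gives

$$\ln(W_{M+1}/w_0)\ge\eta|S_\ell|-\eta^2(|S_\ell|+3\delta M).$$

As $\eta\le1/2$, it follows that

$$\|S\|_\infty\le\frac2\eta\ln\frac{W_{M+1}}{w_0}+6\eta\delta M.\tag{10}$$

By convexity and (8),

$$M\,\mathbb E\gamma_{k+1}\le\mathbb E\sum_t\langle h_t,z_t-z^*\rangle=\mathbb E\Big[\frac{W_1-W_{M+1}}\eta+\langle S,y^k-z^*\rangle\Big]\le M2^{-L}+\frac{\gamma_k}\kappa\,\mathbb E\|S\|_\infty .$$

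Suppose that $\gamma_k\le2^L$. Since $4n\le2^L$, Jensen's inequality and (9) give $\mathbb E\ln(W_{M+1}/w_0)\le3L$. With (10), we obtain

$$\mathbb E\gamma_{k+1}\le2^{-L}+\gamma_k\Big(\frac{2304L^3}{\delta M}+\frac14\Big)\le2^{-L}+\frac{\gamma_k}2.\tag{11}$$

*Step 3: all stages.* Let $\mathcal E_k$ be the event that $\gamma_j\le2^L$ for all $j\le k$, and let $\Gamma_k=\mathbb E[\gamma_k\mathbf 1_{\mathcal E_{k-1}}]$. Then $\Gamma_1\le2$, and (11) gives $\Gamma_{k+1}\le\Gamma_k/2+2^{-L}$. Hence $\Gamma_k\le2^{2-k}+2^{1-L}$. By Markov's inequality,

$$\Pr(\mathcal E_L^c)\le2^{-L}\sum_{k\le L}\Gamma_k\le5\cdot2^{-L}.$$

With $\bar\gamma=\sigma\delta^2/64$, a second application gives

$$\Pr(\gamma_{L+1}>\bar\gamma)\le5\cdot2^{-L}+4\cdot2^{-L}/\bar\gamma\le9\cdot2^{-L}/\bar\gamma\le\beta .$$

*Step 4: rejection rates.* Suppose that $\gamma_{L+1}\le\bar\gamma$. Together, the $L$ penalties are $\delta/4$-Lipschitz in each coordinate. Convexity and (5) therefore give, for all $\ell$ and $\lambda$,

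$$-\bar\gamma\le F_L(\hat y+\lambda\mathbf e_\ell)-F_L(\hat y)\le\lambda\big(r_\ell(\hat y)-\delta\big)+\frac{\lambda^2}\sigma+\frac{\delta|\lambda|}4 .$$

If $|r_\ell(\hat y)-\delta|>\delta/2$, take $|\lambda|=\sigma\delta/8$ with sign opposite to that of $r_\ell(\hat y)-\delta$. The right side is then less than $-\sigma\delta^2/64=-\bar\gamma$, a contradiction. ∎

**Proof of Theorem 1.** Assume the conclusion of Lemma 1 and put $\pi_\ell=(\hat y_\ell)_+$. Since $r_\ell(\hat y)>0$, bidder $\ell$ is rejected for some value of $\xi$. For that value, Fact 1(b) gives $\theta_\ell\le\pi_\ell+\sigma$. By Fact 1(c),

$$\theta_\ell\le\pi_\ell+n\sigma=\pi_\ell+\zeta\qquad\text{for every }\xi\in[0,\sigma]^n.\tag{12}$$

Write $g=g(\hat y+\xi)$. If $g_\ell=0$, then either bidder $\ell$ is accepted with markup at least $\pi_\ell$, or $\pi_\ell=0$. Hence $u_\ell\ge(1-g_\ell)\pi_\ell$. By (12) and Fact 1(a), she makes a $\zeta$-mistake only if $g_\ell=1$, which has probability at most $\varepsilon$. Moreover, $\mathbb Eu_\ell\ge(1-\varepsilon)\pi_\ell$, while no deviation earns more than $\pi_\ell+\zeta$. This proves the equilibrium property.

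Let $X=\mathbb E\,\Delta(x^*)$ and $\Pi=\sum_\ell\pi_\ell$. Fact 2 gives $\Delta(x^*)\le\langle g,\hat y+\xi\rangle$, so $X\le\varepsilon\Pi+\zeta$. Inequality (3) gives $X+(1-\varepsilon)\Pi\le V$. Multiplying these by $1-\varepsilon$ and $\varepsilon$, respectively, and adding yields $X\le\varepsilon V+\zeta$. This proves (i).

If $\varepsilon\le1/n$, then $\sum_\ell r_\ell(\hat y)\le3/4$. So $g(\hat y+\xi)=0$ with positive probability, and hence for some $\xi$ with all coordinates positive. For this $\xi$, Fact 2 gives

$$0\ge G(\hat y+\xi)\ge G(\hat y)+\langle g(\hat y),\xi\rangle .$$

As $G\ge0$, we get $g(\hat y)=0$ and $G(\hat y)=0$, and so $\Delta(x^*(\hat y))=0$. Each bidder earns at least $\pi_\ell$, and (12) at $\xi=0$ proves (ii). ∎

Apart from ensuring feasibility, the proof of (ii) uses the fallback only in (6). If removing any one bidder raises $J^*$ by at most one, then feasibility holds and

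$$G(z)\ge\max_\ell(z_\ell)_+-1\ge2\delta\sum_\ell(z_\ell)_+-1$$

for $\varepsilon\le1/n$. This again gives (6), as claimed after Theorem 1.

**Proof of Corollary 1.** Let $s=\lceil6+\log_2(nT)\rceil$, and suppose that Algorithm 1 succeeds. In the pure case, there are no later mistakes and no later excess cost. In the mixed case, each bidder's number of later mistakes is binomial with mean at most $\sqrt T$. By (4) and a union bound, with overall probability at least $1-2/T$,

$$\text{every bidder makes at most } T_0+s\sqrt T\text{ mistakes}.\tag{13}$$

The later excess cost in the mixed case has mean at most $(\varepsilon V+\zeta)T\le\sqrt T+1$. By (3), the learning phase costs at most $T_0$. The failure events add at most $2$ to either expectation. ∎

## Appendix B. Proof of Theorem 2

Set $\zeta=\beta=1/T$ and $s=\lceil6+\log_2(nT)\rceil$. No bid used below is under cost, so utilities and excess costs lie in $[0,1]$.

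*(i)* Each bidder plays as in Corollary 1. She switches permanently to Hedge once her realized regret exceeds $T_0+s\sqrt T+1$. Her worst-case regret is at most $T_0+s\sqrt T+2+\sqrt{(T/2)\ln K}$. Realized regret never exceeds the number of $\zeta$-mistakes plus one. By (13), nobody switches in self-play with probability at least $1-2/T$. Corollary 1 then bounds the excess cost.

*(ii)* The hypothesis on $\rho$ implies $n\le T$. Each bidder runs Algorithm 1 with $\varepsilon=1/n$, which takes $T_0=O(n\log^4T)$ rounds, and sets $\pi_\ell=(\hat y_\ell)_+$. In each later round she independently submits a *test* markup $\pi_\ell+2\zeta$ with probability $1/\rho$, and otherwise her *regular* markup $\pi_\ell$. She switches permanently to Exp3 once $s$ tests have been accepted, or once a positive regular markup has been rejected $\lceil s\rho\rceil$ times.

Consider arbitrary rivals. Call a round between the learning phase and the switch *open* if $\theta_\ell>\pi_\ell+2\zeta$. In an open round she tests with probability $1/\rho$, and the test is accepted by Fact 1(b). So the expected number of open rounds is at most $s\rho$. There are at most $T/\rho\le\rho$ tests in expectation, and at most $\lceil s\rho\rceil$ rejections of a positive regular markup. In every other round of this period, $u_\ell\ge\pi_\ell\ge\theta_\ell-2\zeta$. Adding the learning phase and the regret of Exp3 gives the regret bound.

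Now consider self-play after a successful learning phase, up to the first switch. A round without tests is an efficient $(0,\zeta)$-equilibrium in which no positive markup is rejected. If exactly one bidder tests, she is rejected, by (12) and Fact 1.

The accepted tests of bidder $\ell$ are therefore at most the rounds in which she and another bidder both test. Their number is dominated by a binomial variable with mean at most $nT/\rho^2\le1$. The rejections of her positive regular markup are at most the rounds that contain a test. Their number is dominated by a binomial variable with mean at most $nT/\rho\le\rho$. By (4), somebody switches with probability at most $(n+1)2^{-s}\le1/T$. The expected number of exceptional rounds is thus at most $T_0+nT/\rho+2$. ∎

## Appendix C. Proof of Theorem 3

Let $Y_j=\min\{b_j,A\}-a_j$. Call bidder $j$ *selected* if $Y_j>0$ and $(Y_j,j)$ is the lexicographically largest such pair. Every allocation costs at least

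$$\sum_j\min\{b_j,A\}-\max\{0,\max_jY_j\}.$$

This value is attained by rejecting all bids above $A$ together with the selected bidder, if there is one. We use this allocation. It has three properties:

- At most one bidder is selected in each round.
- Bidder $j$ can always earn $a_j$ by bidding $a_j$.
- Raising $a_j$ does not change the outcome of a round in which $j$ is not selected.

*(i)* Measure money in units of $A$, and let every $a_j$ lie in $\{0.8,0.9\}$. In an $(\varepsilon,\zeta)$-equilibrium, each bidder is within $\varepsilon+m\zeta\le2\varepsilon$ of her best-response utility, which lies in $[0.8,1]$. Call a bid *poor* if it is rejected with probability greater than $1/2$. A poor bid earns at most $1/2$, so each bidder submits one with probability at most $2\varepsilon/0.3$. The probability that anybody does is at most $7m\varepsilon\le0.035$.

Let $Y^*$ be the largest of the pairs $(Y_j,j)$, and let $\Phi$ be its distribution function. The event $\{\Phi(Y^*)>1/2\}$ has probability at least $1/2$. If it occurs and $\max_jY_j>0$, then the selected bidder's bid is poor, because the other pairs fall below hers with probability greater than $1/2$. Both events are upper sets in $Y^*$, so one contains the other. Their intersection has probability at most $0.035$, and hence $\Pr(\max_jY_j>0)\le0.035$. It follows that

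$$a_j-2\varepsilon\le\mathbb Eu_j\le\mathbb E\min\{b_j,1\}\le a_j+0.035 .$$

Since $2\varepsilon\le0.01$, no profile is an equilibrium both when $a_j=0.8$ and when $a_j=0.9$.

Run the coordinator, with the same randomness, on the market with all prices $0.8$ and on the market in which only $a_j$ is raised to $0.9$. With probability at least $1/3$ both outputs are correct, and then they differ. This requires $j$ to be selected at some time in the first market. Summing over $j$ shows that at least $m/3$ rounds are needed.

*(ii)* Take $m=n$ and the same units. Each bidder is within $\varepsilon+n\zeta=0.04$ of her best-response utility. In a pure equilibrium nobody is selected, since that bidder would earn zero. Hence $b_j\in[a_j-0.04,a_j]$, and the last paragraph of (i) applies.

*(iii)* Return to the original units. Let $a_1=0.8A$, and draw $a_2,\dots,a_m$ independently and uniformly from $[0.8A,0.9A]$. For $j\ge2$, a *coincidence* is a round, no later than the first selection of $j$, in which

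$$|b_j-a_j|\le\zeta\qquad\text{or}\qquad|b_1-a_1-Y_j|\le\zeta .$$

In these rounds, the bids equal those that the coordinator would choose if $a_j$ were $A$. The latter bids are independent of $a_j$. Given them, each condition confines $a_j$ to an interval of length $2\zeta$. The probability of any coincidence is therefore at most $mT\cdot4\zeta/(0.1A)=40\zeta Tm^2\le1/2$.

Suppose there is none. When $j\ge2$ is first selected, bidder 1 would be accepted with any bid below $a_1+Y_j\le A$. Her actual bid is either rejected or at most $a_1+Y_j$, so she makes a mistake. If all of the bidders $2,\dots,m$ are selected at some time, she thus makes at least $m-1$ mistakes.

Otherwise some $j\ge2$ is never selected. In every round without a selection, this bidder has $b_j<a_j-\zeta$ and makes a mistake. In every other round the selected bidder makes one. So some bidder makes at least $T/m\ge m$ mistakes. Averaging over the prices proves the claim. ∎

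## Appendix D. Proof of Theorem 4

Let $\omega_1,\dots,\omega_n$ be the bidders' independent random seeds. Let $O_t\in\{0,1\}$ indicate acceptance in round $t$ of play in $\mathcal M_v$, and let $O=(O_1,\dots,O_T)$. Bidder $\ell$'s bid in round $t$ is a function of $(\omega_\ell,O_{<t})$, and her total utility $U_\ell$ is a function of $(\omega_\ell,O)$. Let $P_\ell$ be the law of this pair, and let $I_\ell=I(\omega_\ell;O)$.

Put $\Lambda=D\ln(eT/D)$, with $\Lambda=0$ if $D=0$. Independence of the seeds and concavity of binary entropy give

$$\sum_\ell I_\ell\le H(O)\le\min\{T\ln2,\ \Lambda\}.\tag{14}$$

Accepted bids sum to at most $v$, so also

$$\sum_\ell\mathbb EU_\ell\le vT.\tag{15}$$

We now confront a single bidder $\ell$ with adversarial rivals in $\mathcal M_1$. They make a round *free* by all bidding $0$, so that any bid up to $1$ is accepted. They make it *closed* by bidding $2$, so that every bid is rejected.

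*(i)* The rivals draw an independent copy $O'$ of $O$. They make round $t$ free if $O'_t=1$, and closed otherwise. The fixed bid $1$ earns $T-D$ in expectation.

Let $Q$ be the resulting law of bidder $\ell$'s seed and acceptance bits. Under $P_\ell$, no bid above $1$ is accepted. Thus, for $P_\ell$-almost every $(\omega_\ell,o)$, the event $O'=o$ produces the bits $o$. So $Q(o\mid\omega_\ell)\ge\Pr(O=o)$, and $\mathrm{KL}(P_\ell\|Q)\le I_\ell$.

Use the variational formula for relative entropy, and the bound $e^{-x}\le1-(1-1/e)x$ on $[0,1]$. They give

$$-\mathbb E_{P_\ell}\frac{U_\ell}T\le I_\ell+\ln\mathbb E_Q\,e^{-U_\ell/T}\le I_\ell-\Big(1-\frac1e\Big)\mathbb E_Q\frac{U_\ell}T .$$

The regret guarantee now yields

$$T-D\le R+\frac{\mathbb E_{P_\ell}U_\ell+TI_\ell}{1-1/e}.$$

Averaging over $\ell$ with (14) and (15) gives $T-D\le R+3T^2/n$.

*(ii)* If $D>T/8$, the claim holds because $\Lambda\ge D$. Assume $D\le T/8$. By (14) and (15), fewer than half of the bidders have $I_\ell>2\Lambda/n$, and fewer than half have $\mathbb EU_\ell>2vT/n$. Fix a bidder $\ell$ in neither group, so that $\mathbb EU_\ell\le2R$. Define

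$$p_t=\Pr(O_t=1\mid\omega_\ell,O_{<t}),\qquad\bar p_t=\Pr(O_t=1\mid O_{<t}),\qquad\alpha=\min\Big\{1,\frac n{16\Lambda}\Big\}.$$

Given $(\omega_\ell,O_{<t})$, the other seeds follow their prior, conditioned on producing the bits $O_{<t}$ against bidder $\ell$'s past bids. This law depends on $\omega_\ell$ only through those bids. Adaptive rivals can therefore *imitate* round $t$ of $\mathcal M_v$. They draw seeds from this law, submit the resulting bids, and add $1-v$ to one of them. Bidder $\ell$ is then accepted with probability $p_t$.

In each round, let the rivals imitate with probability $1-\alpha$. With the remaining probability $\alpha$, they make the round free with probability $\bar p_t$ and closed otherwise. If they reach a history at which these conditional laws are undefined, they close all remaining rounds, and we set $\bar p_t=0$. Such histories have probability zero under $P_\ell$.

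Let $Q$ be the resulting law of the seed and the bits. A bid above $1$ is rejected under both laws. Any other bid is accepted under $Q$ with probability $(1-\alpha)p_t+\alpha\bar p_t$. Write $\mathrm{kl}$ for binary relative entropy. The chain rule and convexity give

$$\mathrm{KL}(P_\ell\|Q)\le\alpha\sum_t\mathbb E_{P_\ell}\mathrm{kl}(p_t,\bar p_t)=\alpha I_\ell\le\frac18 .$$

Let $\mathcal E$ be the event that $U_\ell\le8R$ and $\sum_t\bar p_t\ge T/2$. Since $\mathbb E_{P_\ell}\sum_t(1-\bar p_t)=D\le T/8$, two applications of Markov's inequality give $P_\ell(\mathcal E)\ge1/2$. Pinsker's inequality then gives $Q(\mathcal E)\ge1/4$.

Finally, modify the rivals so that they close all remaining rounds once bidder $\ell$ has earned more than $8R$. She then earns at most $8R+1$. On $\mathcal E$, the modification has no effect. So the expected number of free rounds is at least $\alpha(T/2)Q(\mathcal E)\ge\alpha T/8$, and the fixed bid $1$ earns at least this amount. The regret guarantee gives

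$$\alpha T/8\le9R+1\le10R .$$

Because $R<T/80$, this forces $\alpha<1$. Therefore $\Lambda=n/(16\alpha)\ge nT/(1280R)$. ∎
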